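# A hierarchical Bayes confidence interval with guaranteed coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior intervals for small area means are often used as confidence intervals, on the strength of simulations and pointwise expansions. We show that a suitable prior on the model variance $A$ justifies this use in finite samples. Consider the Fay–Herriot model with $m$ areas, $p$ covariates and unequal sampling variances. Under our prior, the equal-tailed posterior interval has higher coverage and smaller expected length than the direct interval for every $A>0$. Given the level and the range of the sampling variances, one prior serves for all areas and all designs with $m-p\ge3$. No prior has this property when $m-p\le2$. Once $m-p$ passes a threshold that does not depend on $A$, the prior $A^2$ suffices, and no smaller power does. The expected length exceeds that of the interval with known $A$ by $O(m^{-1})$ for fixed $A>0$ and by $O(m^{-1/4})$ uniformly, and the uniform rate is optimal. For an unsampled area in the balanced model, we give an explicit prior that is valid at all levels whenever $m-p\ge3$.

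## 1. Introduction

Much of small area estimation rests on the two-level model of Fay and Herriot (1979). Independently for $i=1,\dots,m$:

- Level 1: $y_i\mid\theta_i\sim N(\theta_i,D_i)$;
- Level 2: $\theta_i\sim N(x_i'\beta,A)$.

The sampling variances $D_i$ and the covariates $x_i\in\mathbb R^p$ are known, while $\beta$ and $A$ are not. Morris (1983a) asked that an interval $I_i$ for $\theta_i$ satisfy
$$P(\theta_i\in I_i\mid\beta,A)\ge1-\alpha\qquad\text{for all }\beta\in\mathbb R^p,\ A\ge0,\tag{1.1}$$
where the probability refers to both levels. The direct interval $y_i\pm z\sqrt{D_i}$, with $z=\Phi^{-1}(1-\alpha/2)$, meets this requirement but makes no use of Level 2.

Most work on shorter intervals replaces (1.1) by an approximation for large $m$. The plug-in interval of Cox (1975) has coverage error $O(m^{-1})$. The error can be reduced by analytical calibration [Datta et al. (2002), Basu, Ghosh and Mukerjee (2003)] or by the bootstrap [Hall and Maiti (2006), Chatterjee, Lahiri and Li (2008)]. Yoshimori and Lahiri (2014) attained error $O(m^{-3/2})$ with an interval shorter than the direct one. They multiplied the residual likelihood by an adjustment factor, which has the form $A^a(A+D)^{b-a}$ when all $D_i=D$; see also Hirose (2017). These expansions hold at a fixed $A>0$, and their coefficients diverge as $A\to0$. They do not give (1.1) for any $m$.

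The finite-sample intervals of Burris and Hoff (2020) and Nguyen and Gupta (2023) come from inverting tests. They are not posterior intervals. The former pay for area-specific coverage with a length that does not approach the Bayes length, and the latter are very conservative in their authors' simulations.

The other standard approach is hierarchical Bayes (HB): put a prior on $A$ and report posterior quantiles. Which priors, if any, give (1.1)? Morris (1983b) conjectured (1.1) for an interval built on an HB estimator. Morris and Tang (2011), Morris and Lysy (2012) and Tak (2017) support the flat prior by risk calculations and numerical evaluation. Simulations for the related prediction problem in meta-analysis show that the choice of prior matters [Hamaguchi et al. (2021)].

The available theory is again pointwise and asymptotic. It includes matching priors for prediction [Datta et al. (2000), Chang, Kim and Mukerjee (2003)], for the mean squared error [Datta, Rao and Smith (2005)] and for second-order efficient empirical Bayes intervals [Sen, Hirose and Lahiri (2025)]. Yoshimori and Lahiri (2014, Remark 3) considered using their adjustment factor as a prior and noted that the posterior can be improper. We know of no prior on $A$ for which (1.1) has been proved.

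We prove that priors of that same functional form give (1.1) when the exponents are chosen suitably. Section 2 lists the notation and conditions. Section 3 states the guarantee, shows that its thresholds are sharp, and treats length and unsampled areas. Section 4 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 2. Notation and regularity conditions

We choose the unit of measurement so that $\max_jD_j=1$. The true model variance is $A$, and $t$ denotes the model variance as the argument of a prior or posterior. We write:

- $X$ for the $m\times p$ design matrix, $n=m-p$, and $q_i=x_i'(X'X)^{-1}x_i$ for the leverage;
- $U$ for an $m\times n$ matrix with $U'U=I$, $U'X=0$ and $U'\mathrm{diag}(D_1,\dots,D_m)U=\mathrm{diag}(d_1,\dots,d_n)$;
- $r=U'y$, whose components are independent $N(0,A+d_j)$;
- $\varepsilon=(y_i-\theta_i)/\sqrt{D_i}$ and $g=\mathrm{Cov}(r,\varepsilon)$, so that $|g|^2=D_i(1-q_i)\le1$;
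- $\mu(t)=\sum_jg_jr_j/(t+d_j)$, $\tau(t)=\sum_jg_j^2/(t+d_j)$ and $\sigma^2(t)=1-\tau(t)$;
- $J(t)=\frac12\sum_jt^2/(t+d_j)^2$, the information about $\log t$, and $J=J(A)$;
- $\kappa=A\,(\sigma^2)'(A)/\sigma^2(A)$ and $B=1/(1+t)$.

If $A=t$, then $\varepsilon\mid r\sim N(\mu(t),\sigma^2(t))$. We use priors $d\beta\,\pi(dt)$. It is standard that the same normal law is then the posterior law of $\varepsilon$ given $t$, and that the posterior of $t$ is proportional to $\pi$ times the likelihood of $r$.

The *HB interval* runs between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $\theta_i$. Its coverage probability $\mathrm{CP}(A)$ and expected length $\mathrm{EL}(A)$ do not depend on $\beta$. With $A$ known, its length would be $2z\sqrt{D_i}\,\sigma(A)$.

*Regularity conditions:*

**R1.** $\mathrm{rank}(X)=p<m$ and $q_i<1$. The case $p=0$ is allowed.

**R2.** $1/\rho\le D_j\le1$ for all $j$. Hence $1/\rho\le d_j\le1$.

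**R3.** The prior density is $\pi(t)=t^a(1+t)^{b-a}e^{f(B)}$, where $a\ge0$, $n>2b+2$, and $|f'|+|f''|\le K$ on $[0,1]$.

The inequality $n>2b+2$ just says that the posterior is proper. If $q_i=1$, then $g=0$ and the HB interval is the direct interval. We place no other restriction on $p$ or on the leverages.

Finally, put $\lambda=a/(1+A)$ and
$$\pi_0(t)=\frac{\sigma^2(t)}{(\sigma^2)'(t)}\sum_j\frac1{(t+d_j)^2},\qquad\gamma(t)=\frac{t\pi'(t)}{\pi(t)},\qquad\gamma_0(t)=\frac{t\pi_0'(t)}{\pi_0(t)}.$$

## 3. A hierarchical Bayes interval that dominates the direct interval

We begin with an expansion of the coverage, which identifies $\pi_0$ as the matching prior. For fixed $A$ it is of the kind familiar from the matching literature cited above. We need a version in which $A$, the prior and the design may all vary.

**Theorem 1.** *Fix $\alpha,\rho,b,K$. Along any sequence of models, areas, priors and values $A>0$ that satisfy R1–R3 and $(1+\lambda)/J\to0$,*
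$$\mathrm{CP}(A)=1-\alpha+z\phi(z)\frac\kappa J\{\gamma(A)-\gamma_0(A)+o(1+\lambda)\}.\tag{3.1}$$

The expansion says nothing when $m$ is small or when $A=O(m^{-1/2})$. Our main result covers these cases too.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\rho$, $K$, $b>0$ and $\delta>0$. There is a finite $N=N(\alpha,\rho,K,b,\delta)$ with the following property. Suppose that R1–R3 hold with $a\ge2$, that*
$$\gamma(t)\ge\gamma_0(t)+\delta\qquad\text{for all }t>0,\tag{3.2}$$
*and that $\max(a,m-p)\ge N$. Then*
$$\mathrm{CP}(A)>1-\alpha\quad\text{and}\quad\mathrm{EL}(A)<2z\sqrt{D_i}\qquad\text{for every }A>0,\tag{3.3}$$
*and (1.1) holds.*

**Corollary.** *Assume R1 and R2. If $f=0$ and $a\ge2$, then (3.2) holds automatically with $\delta=\min(b,1/\rho)$. There is $N=N(\alpha,\rho)$ such that (1.1) and (3.3) hold in each of the following cases:*

*(i) $\pi(t)=t^a(1+t)^{1/4-a}$ with $a\ge N$, for every design with $m-p\ge3$;*

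*(ii) $\pi(t)=t^2$, for every design with $m-p\ge N$.*

*Moreover:*

*(iii) Along any sequence of designs with $m-p\to\infty$ and $q_i\to0$, there are priors for which (1.1) and (3.3) eventually hold and $\mathrm{CP}(A)=1-\alpha+o(n^{-1})$ for each fixed $A>0$.*

The priors in (i) and (ii) do not involve $m$, $X$ or $i$, so one posterior distribution serves all areas. Part (iii) shows that the guarantee is compatible with second-order correctness. The next theorem shows that neither the number 3 in (i) nor the exponent 2 in (ii) can be lowered.

**Theorem 3.** *(i) Assume R1. Let $\pi$ be any prior on $(0,\infty)$ with a proper posterior and $\int(1+t)^{-1}\pi(dt)<\infty$. Then*
$$\int\{\mathrm{CP}(t)-(1-\alpha)\}\,\pi(dt)=0.\tag{3.4}$$
*If the $D_j$ are equal and $\pi$ has a density, then $\mathrm{CP}(A)<1-\alpha$ for some $A>0$. When $m-p\le2$, every prior with a proper posterior satisfies the integral condition.*

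*(ii) Let $\pi(t)=t^a$ with $0\le a<2$. There are $\rho$, $A>0$ and a sequence of models satisfying R1 and R2 with $\mathrm{CP}(A)<1-\alpha$ for all large $m$. For the flat prior, $p=0$ and $D_j\equiv1$,*
$$\mathrm{CP}(A)=1-\alpha-\frac{2z\phi(z)}{mA^2}+o(m^{-1})\qquad\text{for each }A>0.$$

Thus a prior satisfying (3.3) exists if and only if $m-p\ge3$. Part (i) applies to all proper priors, such as the inverse gamma and half-Cauchy priors. It also applies to the uniform prior on $\sqrt A$ and to the Jeffreys prior.

The guarantee costs little in length.

**Theorem 4.** *Assume R1–R3 with $\alpha,\rho,a,b,K$ fixed, and let $n\to\infty$.*

*(i) For each fixed $A>0$, $\mathrm{EL}(A)=2z\sqrt{D_i}\,\sigma(A)+O(n^{-1})$.*

*(ii) $\mathrm{EL}(A)\le2z\sqrt{D_i}\,\sigma(A)+Cn^{-1/4}$ for all $A\ge0$, with $C$ free of $A$.*

*(iii) Every interval satisfying (1.1), Bayesian or not, has expected length at least $cm^{-1/4}$ at $A=0$, where $c=c(\alpha,\rho)>0$.*

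Since $D_i\sigma^2(0)\le q_i$, the rate in (ii) is optimal when $p$ is fixed and $q_i=O(m^{-1})$.

For an area with no sample in the balanced model, no threshold is needed.

**Theorem 5.** *Let $D_j\equiv1$, $\mathrm{rank}(X)=p$ and $m-p\ge3$. Let $\theta_0\sim N(x_0'\beta,A)$ be independent of $y$. Under $\pi(t)=\{t/(1+t)\}^2$, the HB interval for $\theta_0$ has coverage greater than $1-\alpha$ for every $\alpha\in(0,1)$, $x_0$, $\beta$ and $A\ge0$.*

**Remark 1.** The proof of Theorem 2 is by compactness and gives no numerical value for $N$. Also, (3.3) concerns expected length. We do not claim that the HB interval is shorter than the direct interval in every sample, as the interval of Yoshimori and Lahiri (2014) is.

**Remark 2.** The proofs of Theorems 1 and 2 use only that $\varepsilon$ is a standardized linear combination of the sampling errors, with $g\ne0$. They therefore apply, with the same $N$, to linear combinations of the $\theta_j$, such as the difference between two areas.

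## 4. Concluding remarks

Ordinary posterior intervals in the Fay–Herriot model can be confidence intervals in the sense of (1.1), with an asymptotically efficient length. The priors that achieve this vanish at $A=0$ and do not decay at infinity, unlike the usual defaults. It remains to find a usable value of $N$, to decide whether $N$ can be taken free of $\alpha$ and $\rho$, and to treat estimated sampling variances. Theorem 5 suggests that small constants may suffice, but we have not proved this for sampled areas.

## Appendix A: Proofs of the theorems

### A.1. Preliminaries

Let $A>0$. We write $\langle\cdot\rangle$, var and cov for posterior moments over $t$, and $E$ for expectation under $A$. Put $\|\cdot\|_k=(E\langle|\cdot|^k\rangle)^{1/k}$. Convergence in probability refers to the measure $E\langle\cdot\rangle$. Constants $c,C$ may depend on $\alpha,\rho,b,K,k$ and, in arguments along a sequence, on the stated bounds for that sequence.

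The variables $\xi_j=r_j/\sqrt{A+d_j}$ are independent $N(0,1)$. Put
$$v=\frac A{1+A},\quad v_j=\frac A{A+d_j},\quad u_j=v_j-v,\quad\eta=\frac{(t-A)(1+A)}{A(1+t)}\in\Big(-\frac1{1-v},\frac1v\Big).$$
Then $v\le v_j\le\rho v$, $J=\frac12\sum v_j^2\ge nv^2/2$, and
$$1-v\eta=(1+A)B,\qquad1+u_j\eta=\frac{(t+d_j)(1+A)}{(A+d_j)(1+t)}\in[1/\rho,\rho],\qquad w_j:=\frac{t-A}{t+d_j}=\frac{v_j\eta}{1+u_j\eta}.$$

Let $\zeta_j=\xi_j$ for all $j$, or $\zeta_j=\xi_j^2-1$ for all $j$. For constants $h_j$ and $l\le4$,
$$\Big\|\sup_\eta\Big|\sum_jh_j\zeta_j(1+u_j\eta)^{-l}\Big|\Big\|_k\le C\Big(\sum_jh_j^2\Big)^{1/2}.\tag{A.1}$$
To see this, map the range of $\eta$ affinely onto $(0,1)$. Each $1+u_j\eta$ then has slope at most $\rho$. Bound the supremum by an endpoint value plus the integral of the absolute derivative, and apply the Minkowski and Marcinkiewicz–Zygmund inequalities.

Under $A$, the variable $Z=\{\varepsilon-\mu(A)\}/\sigma(A)$ is $N(0,1)$ and independent of $r$. Its posterior law given $t$ is $N(\Delta,1+V)$, where
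$$\Delta=-\sum c_jw_j\xi_j,\qquad V=\sum c_j^2w_j,\qquad c_j=\frac{g_j}{\sigma(A)\sqrt{A+d_j}}.$$
We have $\kappa=\sum c_j^2v_j$. With primes denoting derivatives in $\eta$, (A.1) gives
$$\sup|V'|\le C\kappa,\qquad\|\sup|\Delta'|\|_k\le C\sqrt{\kappa v}.\tag{A.2}$$
The second derivatives obey the same bounds with an extra factor $v$.

Put $\kappa_2=\sum c_j^2v_j^2$ and $\bar v=\sum v_j^3/\sum v_j^2$. The inequality $\sigma^2(0)\ge0$ says that $\sum c_j^2v_j/(1-v_j)\le1$. By the Cauchy–Schwarz inequality, $\kappa^2\le\kappa-\kappa_2$. Differentiating $\log\pi_0$, we get
$$\kappa\le1,\qquad\gamma_0(A)=\kappa+2\kappa_2/\kappa-2\bar v\le1+\max_jv_j-2v.\tag{A.3}$$

The log likelihood is $\frac12\sum\{\log(1-w_j)+w_j\xi_j^2\}$ up to a term free of $t$. So the log posterior density $\ell$ of $\eta$ satisfies
$$\ell'(\eta)=\frac\lambda{1+(1-v)\eta}+\frac{(b+2)v-\eta H(\eta)}{1-v\eta}-v(1-v)f'(B)+S(\eta),\tag{A.4}$$
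where
$$H(\eta)=\frac12\sum\frac{v_j^2}{(1+u_j\eta)^2}\ge\frac J{\rho^2},\qquad S(\eta)=\frac12\sum\frac{v_j(\xi_j^2-1)}{(1+u_j\eta)^2}.$$
Equivalently, $B$ has posterior density proportional to $B^{\nu-1}e^{-\psi(B)}$ on $(0,1)$, where $\nu=n/2-b-1>0$ and
$$\psi'(B)=\frac a{1-B}-f'(B)+\frac12\sum\Big[\frac{r_j^2}{\{1-(1-d_j)B\}^2}-\frac{1-d_j}{1-(1-d_j)B}\Big].\tag{A.5}$$

We use four lemmas, which are proved in Appendix B.

**Lemma 1.** *Let $z_-<z_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of any mixture $\langle N(\Delta,1+V)\rangle$. Put $e_1=\langle\Delta^2+|V|\rangle^{1/2}$ and $e_2=\langle|\Delta|^3+|V|^3\rangle^{1/3}$. With constants depending only on $\alpha$:*

*(i) $z_\pm=\pm z+O(e_1)$;*

*(ii) up to an error $O(\min(e_2^2,e_2^3))$,*
$$z_\pm=\langle\Delta\rangle+\tfrac{z^2-1}2\mathrm{cov}(\Delta,V)\pm z\big\{1+\tfrac12(\langle V\rangle+\mathrm{var}\,\Delta)-\tfrac18\langle V\rangle^2+\tfrac{z^2-3}8\mathrm{var}\,V\big\};$$

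*(iii) up to an error $O(e_2^3)$,*
$$\Phi(z_+)-\Phi(z_-)=1-\alpha+z\phi(z)\big\{\langle V\rangle+\mathrm{var}\,\Delta-\langle\Delta\rangle^2-\tfrac{z^2+1}4\langle V\rangle^2+\tfrac{z^2-3}4\mathrm{var}\,V\big\}.$$

For the posterior of $Z$, we have $\mathrm{CP}(A)=E\{\Phi(z_+)-\Phi(z_-)\}$.

Next put
$$\omega(r)=\frac n{n+a+|r|^2},\qquad\omega_0=\frac n{n+a+nA},\qquad Y=\max\Big(\frac n{|\xi|^2},\frac{|\xi|^2}n\Big).$$
Then $\omega(r)\le\rho\omega_0Y$. Also $EY^{5/4}\le C$ for all $n\ge3$, and $\|Y\|_k\le C$ for large $n$.

**Lemma 2.** *Assume R1–R3.*

*(i) $\langle B^k\rangle\le C\omega(r)^k$ for all $r$ and $k\ge1$.*

*(ii) For each $k\ge2$ and all $n$ beyond a bound depending only on $k$,*
$$\|\eta\|_k\le C\min\big\{J^{-1/2}+\lambda/J,\ \sqrt{(1+a)/J}\big\}.$$

**Lemma 3.** *Assume R1–R3 and $n\ge3$. Put $R(r)=\langle\tau-\mu^2\rangle$. Then*
$$\mathrm{CP}(A)=1-\alpha+z\phi(z)ER+O\{(|g|^2\omega_0)^{5/4}\},\qquad\frac{\mathrm{EL}(A)}{\sqrt{D_i}}\le2z-zER+C(|g|^2\omega_0)^{5/4}.$$

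The quantity $ER$ is the gap between expected posterior variance and mean squared error. It underlies the superharmonicity arguments of Stein (1981) and Morris; see Morris and Lysy (2012).

**Lemma 4.** *Given $s>0$, let $\vartheta\sim N(0,s)$ be independent of an observation $W$, where either*

*(a) $W\sim N(s,1)$, and we put $T(s)=s$; or*

*(b) $2W\sim(1+s)\chi_n^2$ with $n\ge3$, and we put $T(s)=s/(1+s)$.*

*Suppose that the prior density of $s$, divided by $T(s)^2$, is nondecreasing, and that the posterior is proper. Then the equal-tailed posterior interval for $\vartheta$ has coverage greater than $1-\alpha$ at every true value $s=h>0$, for every $\alpha$.*

### A.2. Proof of Theorem 1

Put $\epsilon=J^{-1/2}+\lambda/J$. Then $\epsilon\to0$, $n\to\infty$, $\|\eta\|_k\le C\epsilon$ and $J\epsilon^3=o(1+\lambda)$.

We have $V=\kappa\eta-(\kappa_2-v\kappa)\eta^2+O(\kappa|\eta|^3)$. With $\Delta_1=\sum c_jv_j\xi_j$, we also have $\|\Delta+\Delta_1\eta\|_k\le C\sqrt\kappa\,\epsilon^2$. Lemma 1(iii) gives
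$$\begin{aligned}\frac{\mathrm{CP}(A)-(1-\alpha)}{z\phi(z)}={}&\kappa E\langle\eta\rangle-(\kappa_2-v\kappa)E\langle\eta^2\rangle+E[\Delta_1^2(\mathrm{var}\,\eta-\langle\eta\rangle^2)]\\&+\tfrac14\kappa^2E[(z^2-3)\mathrm{var}\,\eta-(z^2+1)\langle\eta\rangle^2]+O(\kappa\epsilon^3).\end{aligned}\tag{A.6}$$

Write $\gamma=\gamma(A)$, $S_0=S(0)$ and $S_1=S'(0)$. For $|\eta|\le1/2$, expanding (A.4) gives
$$\ell'(\eta)=\gamma+2v+S_0+(S_1-J)\eta-(3v-2\bar v)J\eta^2+O(\mathcal E),$$
where $\mathcal E=(1+\lambda)|\eta|+\Xi\sqrt J\eta^2+J|\eta|^3$. Here $\Xi=J^{-1/2}\sup(|S|+|S'|+|S''|)$ has bounded moments by (A.1). Hence $\|\mathcal E\|_k=o(1+\lambda)$.

Let $\chi$ be a smooth function equal to 1 for $|\eta|\le1/4$ and to 0 for $|\eta|\ge1/2$. For $|\eta|\ge1/4$, the polynomial in the last display is itself $O(\mathcal E)$. So the identity $\langle\chi'+\chi\ell'\rangle=0$ yields
$$J\langle\eta\rangle=\gamma+2v+S_0+S_1\langle\eta\rangle-(3v-2\bar v)J\langle\eta^2\rangle+O(\langle\mathcal E\rangle).\tag{A.7}$$

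By passing to subsequences, we may assume that $\lambda$ tends to infinity or is bounded. If $\lambda\to\infty$, then $J\epsilon^2=o(\lambda)$ and $\gamma-\gamma_0=\lambda+O(1)$. Since $ES_0=0$, (A.7) gives $JE\langle\eta\rangle=\lambda+o(\lambda)$. The other terms in (A.6) are $O(\kappa\epsilon^2)$, and (3.1) follows.

Now let $\lambda$ be bounded. In every $L^k$, (A.7) gives $\sqrt J\langle\eta\rangle=S_0/\sqrt J+o(1)$. Using $\eta\chi$ in place of $\chi$ gives $J\langle\eta^2\rangle=1+S_0\langle\eta\rangle+o(1)$. Hence $J\,\mathrm{var}\,\eta\to1$ in every $L^k$.

Since $ES_0^2=J$ and $ES_0S_1=-2J(\bar v-v)$, we obtain
$$JE\langle\eta\rangle^2\to1,\qquad JE\langle\eta^2\rangle\to2,\qquad JE\langle\eta\rangle=\gamma+2\bar v-2v+o(1).$$
Finally, $E[\Delta_1^2(1-S_0^2/J)]=-2\sum c_j^2v_j^4/J=o(\kappa)$. Thus $J$ times (A.6) equals $\kappa(\gamma+2\bar v)-2\kappa_2-\kappa^2+o(\kappa)$. By (A.3), this is (3.1). ∎

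### A.3. Proof of Theorem 2

Suppose that no $N$ works. Then (3.3) fails along a sequence of models, areas, priors and values $A>0$ with $\max(a,n)\to\infty$. We show that both inequalities hold eventually along a subsequence, which is a contradiction.

Passing to subsequences as needed, we are in one of four cases. We treat coverage in the first three, then length in those three, and finally both in the fourth.

**Case 1: $n\to\infty$ and $\lambda/J\to0$.** If $A\ge1$ then $J\ge n/8$, and if $A<1$ then $\lambda\ge1$. Hence $J\to\infty$ and Theorem 1 applies. The braces in (3.1) are eventually positive. This follows from (3.2) if $\lambda$ is bounded, and from $\gamma-\gamma_0=\lambda+O(1)$ if $\lambda\to\infty$.

**Case 2: $n\to\infty$, $\lambda/J\ge c$ and $a$ is bounded.** Then $J$ is bounded. We may assume $\sqrt J\to h_0\ge0$ and $a\to a_0\ge2$. Also $v/\sqrt J\le\sqrt{2/n}\to0$.

Put $\tilde\eta=\sqrt J\eta$. By Lemma 2(ii), $\|\tilde\eta\|_k\le C$. By (A.4) and (A.1), the posterior density of $\tilde\eta$ is proportional to
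$$\{\tilde\eta+\sqrt J/(1-v)\}_+^a\exp\{-\tilde\eta^2/2+\tilde\eta S(0)/\sqrt J+o_p(1)\},$$
where the remainder is uniform on bounded sets. By Lyapunov's theorem, $S(0)/\sqrt J$ is asymptotically $N(0,1)$. Therefore the posterior law of $s=h_0+\tilde\eta$ converges in distribution, as a random measure, to the law with density proportional to $s_+^{a_0}\phi(s-W)$, where $W\sim N(h_0,1)$.

Put $\bar\kappa=\kappa/\sqrt J$. By (A.2) and the bound on $V''$, both $\|V-\bar\kappa\tilde\eta\|_k$ and $\|\Delta\|_k^2$ are $O(\kappa v/J)=o(\bar\kappa)$.

If $\bar\kappa\to0$, Lemma 1(iii) gives
$$\mathrm{CP}(A)-(1-\alpha)=z\phi(z)\bar\kappa\{E\langle\tilde\eta\rangle+o(1)\}.$$
By uniform integrability, $E\langle\tilde\eta\rangle$ tends to $E(\langle s\rangle-W)$ computed in the limit model. Integration by parts shows that this equals $a_0E\langle1/s\rangle>0$.

Otherwise we may assume $1/\bar\kappa\to h<\infty$. Since $\kappa\le1$, we have $h_1:=h-h_0\ge0$. The true law of $Z/\sqrt{\bar\kappa}$ tends to $N(0,h)$, and its posterior tends to the mixture of the laws $N(0,h_1+s)$. This mixture has a continuous, strictly increasing distribution function, so the quantiles and the coverage converge.

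If $h=0$, the limiting coverage is 1. If $h>0$, shift $s$ and $W$ by $h_1$. The limit is then the problem of Lemma 4(a) with prior $(s-h_1)_+^{a_0}$. So the limiting coverage exceeds $1-\alpha$.

**Case 3: $n\to\infty$, $\lambda/J\ge c$ and $a\to\infty$.** We first show that the posterior concentrates above $A$. Put $F(t)=(1-A/t)(1+t)J(t)$. The derivative of $\log\{(1+t)J(t)\}$ with respect to $\log t$ is at least $1/\rho$. Hence $F(t^*)=a$ has a unique root $t^*>A$.

If $t^*\le2A$, then $1-A/t^*\ge\lambda/(8J)$. So in all cases $1-A/t^*\ge c$. Consequently
$$J^*:=J(t^*)\asymp a/(1+t^*),\qquad\omega_0\asymp1/(1+t^*).$$
Moreover $J^*\to\infty$, because $J^*\asymp a$ when $t^*\le1$ and $J^*\asymp n$ otherwise.

The log posterior density of $\log t$ has derivative
$$\frac{a-F(t)}{1+t}+O(1)+\frac12\sum\frac{t(A+d_j)(\xi_j^2-1)}{(t+d_j)^2}.$$
By (A.1), the last term is at most $O_p(1)\sqrt{J(t)}(1+A)/(1+t)$ in absolute value, uniformly in $t$. Fix $\epsilon>0$.

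- For $t\le t^*/(1+\epsilon)$, the first term is at least $c_\epsilon J^*(1+t^*)/(1+t)$.
- For $t\ge(1+\epsilon)t^*$, it is at most $-c_\epsilon J(t)$.

With probability tending to one, the derivative therefore exceeds $c_\epsilon J^*/2$ on the first range and is below $-c_\epsilon J^*/2$ on the second. Hence $t/t^*\to1$ in probability. From now on a star denotes evaluation at $t^*$.

*Suppose that $t^*$ is bounded.* Then $\eta^*\asymp t^*/A\asymp\sqrt{a/J}$ and $\eta/\eta^*\to1$ in probability. By Lemma 2(ii), $\|\eta-\eta^*\|_k=o(\eta^*)$. Since $V^*\asymp\kappa\eta^*$ and $v\eta^*<1$, (A.2) gives
$$\|V-V^*\|_k=o(V^*),\qquad\|\Delta-\Delta^*\|_k=o(\sqrt{V^*}).$$
The variable $\Delta^*$ is centred normal and independent of $Z$. Its variance is $\sum c_j^2w_j^{*2}\le(1-c)V^*$, because $0<w_j^*\le1-c$.

If $V^*\to0$, Lemma 1(iii) gives $\mathrm{CP}(A)-(1-\alpha)\ge cV^*$ eventually. If $V^*\ge c$, apply Lemma 1(i) after standardizing at $t^*$. It gives
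$$\mathrm{CP}(A)=P\big(|Z-\Delta^*|\le z\sqrt{1+V^*}\big)+o(1).$$
The lower limit exceeds $1-\alpha$, since $(Z-\Delta^*)/\sqrt{1+V^*}$ has variance at most $1-c$.

*Suppose that $t^*\to\infty$.* Then $\omega_0\to0$. The posterior of $t$ does not depend on the signs of the $r_j$, so
$$ER=\sum_jg_j^2R_j,\qquad R_j=E\Big\langle\frac1{t+d_j}-\frac{r_j^2}{(t+d_j)^2}\Big\rangle.\tag{A.8}$$
By Lemma 2(i), $\max_j|t^*/(t+d_j)-1|\to0$ in every norm $\|\cdot\|_k$. Hence $t^*R_j=1-A/t^*+o(1)$ uniformly in $j$. So $ER\ge c|g|^2\omega_0$, and Lemma 3 gives $\mathrm{CP}(A)>1-\alpha$ eventually.

**Length in Cases 1–3.** Put $t^*=A$ in Cases 1 and 2, where $v\eta\to0$ in probability. In all three cases, $B/B^*\to1$ in probability and $B^*\asymp\omega_0$. By Lemma 2(i), the convergence holds in every norm $\|\cdot\|_k$. Since $\tau^*\asymp|g|^2B^*$ and $A\le t^*$, (A.1) gives
$$\|\tau-\tau^*\|_k=o(\tau^*),\qquad\|\mu-\mu^*\|_k\le C|g|\sqrt{1+A}\,\|B-B^*\|_{2k}=o(\sqrt{\tau^*}).$$
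Standardize the posterior of $\varepsilon$ at $t^*$. Use Lemma 1(ii) if $\tau^*\le1/2$ and Lemma 1(i) otherwise. In either event,
$$\mathrm{EL}(A)/\sqrt{D_i}\le2z\sqrt{1-\tau^*}+o(\tau^*),$$
which is eventually less than $2z$.

**Case 4: $n$ is constant and $a\to\infty$.** Here $n\ge3$ and $\omega_0\to0$. By Lemma 3 and (A.8), both inequalities follow once we show that $R_j\ge c\omega_0$.

Put $\Lambda=a+|r|^2/2$. By (A.5), eventually $\psi'\ge\Lambda/2$ everywhere, and $\psi'=\Lambda\{1+O(B)\}+O(1)$ for $B\le1/2$. By dominated convergence, the posterior moments of $\Lambda B$ tend to those of the gamma law with shape $\nu$, uniformly in $r$. Since $r_j^2\le2\Lambda$ and $\Lambda^{-1}\le C\omega_0Y$,
$$R_j=\nu E\{\Lambda^{-1}-(\nu+1)r_j^2\Lambda^{-2}\}+o(\omega_0).$$

Replace $r$ by $\tilde r=\sqrt{1+A}\,\xi$, and $\Lambda$ by the corresponding $\tilde\Lambda$. The integrand changes by at most $C\omega_0Y\min(1,|\xi|^2/a)$, whose mean is $o(\omega_0)$. By symmetry in $j$,
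$$E\tilde r_j^2\tilde\Lambda^{-2}=n^{-1}E|\tilde r|^2\tilde\Lambda^{-2}\le(2/n)E\tilde\Lambda^{-1}.$$
Since $\nu+1=n/2-b$, Jensen's inequality gives
$$R_j\ge(2b\nu/n)E\tilde\Lambda^{-1}+o(\omega_0)\ge c\omega_0.$$

This proves (3.3). The coverage event is closed in $(r,\varepsilon)$, and the law of $(r,\varepsilon)$ is weakly continuous in $A$. Letting $A\downarrow0$ gives $\mathrm{CP}(0)\ge1-\alpha$. ∎

### A.4. Proof of the Corollary

If $f=0$ and $a\ge2$, then $\gamma(A)\ge2(1-v)+bv$. By (A.3),
$$\gamma(A)-\gamma_0(A)\ge1-\max_jv_j+bv\ge(1-v)/\rho+bv\ge\min(b,1/\rho).$$
Parts (i) and (ii) are the cases $b=1/4$ and $a=b=2$.

For (iii), let $0<\epsilon\le1$ and put
$$\pi_\epsilon(t)=\pi_0(t)\,\frac{\sigma^2(t)-\sigma^2(0)}{\sigma^2(t)}\,\frac t{t+\epsilon}\,(1+t)^\epsilon.$$
We have $\sigma^2(t)-\sigma^2(0)=t\sum g_j^2/\{d_j(t+d_j)\}$ and $(t+d)^{-1}=B/\{1-(1-d)B\}$. These identities show that $\pi_\epsilon$ has the form R3 with $a=2$, $b=\epsilon$ and $K=K(\rho,\epsilon)$. Moreover,
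$$\gamma(A)-\gamma_0(A)=\frac\epsilon{A+\epsilon}+\frac{\epsilon A}{1+A}+\frac{\kappa\sigma^2(0)}{\sigma^2(A)-\sigma^2(0)}\ge\epsilon.$$

For fixed $\epsilon$ and large $n$, Theorem 2 applies. Also the $o(1)$ term in (3.1) is then at most $\epsilon$ in absolute value for all $A\in[\epsilon,1/\epsilon]$. Let $\epsilon\to0$ slowly enough along the sequence that both statements remain true. Since $\sigma^2(0)\le\rho q_i\to0$, we have $\gamma(A)-\gamma_0(A)\to0$ for each $A>0$. Now apply (3.1). ∎

### A.5. Proof of Theorem 3

(i) Let $M(r)$ be the marginal density of $r$ under $\pi$. Let $k(t,r)$ be the conditional coverage given $r$ when $A=t$, so that $\langle k\rangle=1-\alpha$.

Apply Lemma 1(i) to the posterior of $\varepsilon$, with $\Delta=\mu$ and $V=-\tau$. It gives $\phi(z_+)-\phi(z_-)=O(e_1)$. By (B.1) below,
$$k(t,r)=\Phi(z_+)-\Phi(z_-)+O(|\mu|e_1+\mu^2+\tau).$$
Subtracting the posterior mean, we get $\langle|k-(1-\alpha)|\rangle\le C\langle\mu^2+\tau\rangle$. When $A=t$, the mean of $\mu(t)^2$ is $\tau(t)$. Hence
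$$\int M(r)\langle|k-(1-\alpha)|\rangle\,dr\le2C\int\tau(t)\,\pi(dt)<\infty.$$
Fubini's theorem now gives (3.4). A proper posterior requires $\int(1+t)^{-n/2}\pi(dt)<\infty$, which proves the assertion for $n\le2$.

Now let $D_j\equiv1$, let $\pi$ have a density, and suppose that $\mathrm{CP}\ge1-\alpha$ on $(0,\infty)$. By (3.4), equality holds on a set of positive Lebesgue measure.

The vector $x=r-g\varepsilon$ is $N(0,(1+A)I-gg')$ and independent of $\varepsilon$. This representation extends $\mathrm{CP}$ to a real analytic function on $A>|g|^2-1$. That function must be identically $1-\alpha$.

As $A\downarrow|g|^2-1$, $x$ converges in law to a vector orthogonal to $g$. For such $x$ we have $\mu(t)=\tau(t)\varepsilon$. So the posterior distribution function, evaluated at the true $\varepsilon$, equals $\langle\Phi(\sigma(t)\varepsilon)\rangle$. Since $\sigma(t)<1$, this lies in $(\alpha/2,1-\alpha/2)$ for $\varepsilon$ in an open neighbourhood of $[-z,z]$. The portmanteau theorem for open sets gives $\liminf\mathrm{CP}>1-\alpha$, a contradiction.

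(ii) For $p=0$, (A.3) reads $\gamma_0(A)=1+v_i-2\bar v$. Take $D_i=1/\rho$, all other $D_j=1$, and $A=\rho^{-1/2}$. As $m\to\infty$ and then $\rho\to\infty$, we have $\gamma_0(A)\to2$. For a large fixed $\rho$, Theorem 1 therefore gives undercoverage for all large $m$.

If $D_j\equiv1$, then $\gamma_0=\kappa=1/(1+A)$ and $\kappa^2/J=2/(mA^2)$. This gives the displayed formula. ∎

### A.6. Proof of Theorem 4

We have $\mathrm{EL}(A)=\sqrt{D_i}\,\sigma(A)E(z_+-z_-)$, where $z_\pm$ are the posterior quantiles of $Z$. Lemma 2(ii) gives $\|\eta\|_k\le CJ^{-1/2}$.

(i) The proof of Theorem 1 shows that $E\langle V\rangle$ and $Ee_2^2$ are $O(1/J)$. Apply Lemma 1(ii).

(ii) By (A.2), $Ee_1^2\le C\kappa/\sqrt J$. Also $\sigma^2(A)\kappa=\sum v_jg_j^2/(A+d_j)\le\rho v$. Hence $\sigma(A)Ee_1\le C(v/\sqrt J)^{1/2}\le Cn^{-1/4}$. Apply Lemma 1(i). The case $A=0$ follows by Fatou's lemma.

(iii) Put $A_1=(1-\alpha)/(4\rho\sqrt m)$. Under $(\beta,A_1)$, the conditional density of $\theta_i$ given $y$ is at most $CA_1^{-1/2}$. So (1.1) forces the length to be at least $c\sqrt{A_1}$ with probability at least $(1-\alpha)/2$.

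The Kullback–Leibler divergence between the laws of $y$ under $(\beta,A_1)$ and $(\beta,0)$ is at most $m\rho^2A_1^2/4$. By Pinsker's inequality, the same event has probability at least $(1-\alpha)/4$ under $(\beta,0)$. ∎

### A.7. Proof of Theorem 5

Let $\hat\beta$ be the least squares estimator and $q_0=x_0'(X'X)^{-1}x_0$. Put $\vartheta=\theta_0-x_0'\hat\beta$, $s=t+q_0(1+t)$ and $2W=(1+q_0)|r|^2$.

When $A=t$, we have $\vartheta\sim N(0,s)$, independently of $2W\sim(1+s)\chi_n^2$. The posterior of $\vartheta$ given $t$ is also $N(0,s)$. The prior density of $s$ is proportional to $(s-q_0)_+^2/(1+s)^2$, so Lemma 4(b) applies. In the remaining case $A=q_0=0$, the coverage is 1. ∎

## Appendix B: Proofs of the lemmas

**Proof of Lemma 1.** Uniformly in $x$,
$$\Phi\Big(\frac{x-\Delta}{\sqrt{1+V}}\Big)=\Phi(x)-\Delta\phi(x)+O(\Delta^2+|V|).\tag{B.1}$$
More precisely, with all functions evaluated at $x$, the left side equals
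$$\Phi-\Delta\phi+\tfrac12(V+\Delta^2)\phi'-\tfrac12\Delta V\phi''+\tfrac18V^2\phi'''+O(|\Delta|^3+|V|^3).$$
Both expansions follow from Taylor's theorem when $|V|\le1/2$. When $|V|>1/2$, every term is bounded by a multiple of the remainder.

If $e_1$ is small, the mixture distribution function is within $O(e_1)$ of $\Phi$, which gives (i). If $e_2$ is small, the same argument gives $z_\pm=\pm z+O(e_2)$. Substitution in the averaged second expansion gives $z_\pm=\pm z+\langle\Delta\rangle\pm z\langle V\rangle/2+O(e_2^2)$. A second substitution gives (ii), and expanding $\Phi$ at $\pm z$ gives (iii).

If $e_1$ or $e_2$ is bounded away from zero, the corresponding assertions follow from Chebyshev's inequality, which gives $|z_\pm|\le C(1+e_1)\le C(1+e_2)$. ∎

**Proof of Lemma 2.** (i) Put $\Lambda=a+|r|^2/2$. By (A.5), $\psi'\ge\Lambda-K-\rho n/2$. If $\Lambda\ge2K+\rho n$, then $B$ is smaller in likelihood ratio order than a gamma variable with shape $\nu$ and rate $\Lambda/2$. Hence $\langle B^k\rangle\le C(n/\Lambda)^k\le C\omega^k$. Otherwise $\omega\ge c$, and the bound follows from $B\le1$.

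(ii) By (i), $\|1-v\eta\|_{2k}\le C\|Y\|_{2k}\le C$ for large $n$. Put $G(\eta)=\eta|\eta|^{k-2}(1-v\eta)$. Integration by parts gives $\langle G'+G\ell'\rangle\ge0$. Indeed, the boundary term at the right end vanishes because $\nu>0$, and $G<0$ at the left end. By (A.4),
$$\frac J{\rho^2}\langle|\eta|^k\rangle\le(k-1)\langle|\eta|^{k-2}(1-v\eta)\rangle+\langle|\eta|^{k-1}\tilde S\rangle+\Big\langle\frac{\lambda G(\eta)}{1+(1-v)\eta}\Big\rangle,$$
where $\tilde S=|b+1|v+(1-v\eta)(|S|+Kv)$. By (A.1) and $v\le\sqrt{2J}$, we have $\|\tilde S\|_k\le C\sqrt J$.

The last integrand is nonpositive for $\eta<0$ and is at most $\min(\lambda\eta^{k-1},a\eta^{k-2})$ for $\eta>0$. The norm $\|\eta\|_k$ is finite because $\eta$ has a bounded range. Taking expectations and using Hölder's inequality, we get
$$J\|\eta\|_k^2\le C\{1+\sqrt J\|\eta\|_k+\min(\lambda\|\eta\|_k,a)\}.$$
Solving this inequality proves (ii). ∎

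**Proof of Lemma 3.** Define
$$\Gamma(r)=\sup_t(1+t)|\mu(t)|,\qquad\epsilon(r)=|g|\sqrt{\omega(r)}+\Gamma(r)\omega(r).$$
The function $\Gamma$ is a seminorm with $\Gamma(g)\le\rho|g|^2$. Also $\omega(x+ug)\le2(1+u^2)\omega(x)$ for all $x\in\mathbb R^n$ and $u\in\mathbb R$. Therefore
$$\epsilon(x+ug)\le C(1+|u|)^3\epsilon(x).\tag{B.2}$$
Since $|\mu|\le\Gamma B$ and $\tau\le\rho|g|^2B$, Lemma 2(i) gives $\langle|\mu|^k\rangle\le C\epsilon^k$ and $\langle\tau^k\rangle\le C\epsilon^{2k}$.

Let $M$ be the marginal density of $r$ under $\pi$, let $\partial$ be the derivative along $g$, and put $L_k=\partial^k\log M$. Then
$$\frac{\partial M}M=-\langle\mu\rangle,\qquad\frac{\partial^2M}M=\langle\mu^2-\tau\rangle,\qquad\frac{\partial^3M}M=\langle3\mu\tau-\mu^3\rangle.$$
Hence $|L_k|\le C\epsilon^k$ for $k\le3$, and $R=-L_2-L_1^2$. Apply Lemma 1(ii) with $\Delta=\mu$ and $V=-\tau$, recalling that $\tau\le1$. The posterior quantiles of $\varepsilon$ are
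$$z_\pm(r)=-L_1\pm z(1+L_2/2)+O(\min(\epsilon^2,\epsilon^3)).\tag{B.3}$$

The vector $x=r-g\varepsilon$ is independent of $\varepsilon$. Condition on $x$ and suppose that $\epsilon=\epsilon(x)$ is small. The event $|\varepsilon|>\epsilon^{-1/22}$ has probability $O(\epsilon^{5/2})$. Off this event, (B.2), (B.3) and Taylor's theorem give
$$z_\pm(r)=-L_1(x)-\varepsilon L_2(x)\pm z\{1+L_2(x)/2\}+O(\epsilon^{5/2}).$$
So coverage occurs when $\varepsilon$ lies between $-L_1(x)\pm z\{1-L_2(x)/2\}$, up to $O(\epsilon^{5/2})$ at each end. The conditional coverage is therefore
$$1-\alpha+z\phi(z)R(x)+O(\epsilon(x)^{5/2}).$$
This also holds when $\epsilon(x)$ is bounded away from zero, because $|R|\le C\epsilon^2$.

From $|R|\le C\epsilon^2$, $|\partial R|\le C\epsilon^3$ and (B.2), we get $E|R(r)-R(x)|\le CE\epsilon(x)^{5/2}$. On the event $|\varepsilon|\le1$, which is independent of $x$, (B.2) gives $\epsilon(x)\le C\epsilon(r)$. Thus $E\epsilon(x)^{5/2}\le CE\epsilon(r)^{5/2}$. For the length, (B.3) and $L_2\le-R$ give $z_+-z_-\le2z-zR(r)+C\epsilon(r)^{5/2}$.

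It remains to bound $E\epsilon(r)^{5/2}$. Write $\Gamma(r)=|g|\sqrt{1+A}\,n^{-1/2}|\xi|\,\tilde\Gamma$. The factor $\tilde\Gamma$ depends only on $\xi/|\xi|$, so it is independent of $|\xi|$. Its moments are bounded, by (A.1) and $E|\xi|^k\ge n^{k/2}$ for $k\ge2$.

Since $\omega\le\rho\omega_0\max(1,n/|\xi|^2)$ and $(1+A)\omega_0\le1$, we have $\epsilon(r)\le C|g|\sqrt{\omega_0Y}(1+\tilde\Gamma)$. Hence $E\epsilon(r)^{5/2}\le C(|g|^2\omega_0)^{5/4}$. ∎

**Proof of Lemma 4.** Multiplying the prior by a nondecreasing function makes the posterior of $s$ stochastically larger, which widens the interval. So it is enough to treat the prior $T(s)^2$.

Let $p_s(W)$ be the density of $W$. In both cases, $\partial_W\log p_s(W)-T(s)$ is free of $s$, and $1/T(s)-1/s$ is constant. In particular, the posterior increases with $W$ in likelihood ratio order.

Let $\bar F(x)=P(\chi_1^2>x)$. The interval is $\{\vartheta^2\le Q(W)\}$, where $\langle\bar F(Q/s)\rangle=\alpha$ and $Q$ is nondecreasing. We must show that $E\bar F(Q(W)/h)<\alpha$.

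*Step 1: reduction to one exponential tilt.* The function $\bar F$ is strictly log-convex, as the $\chi_1^2$ density is. Its tangent inequality at $Q/h$ gives
$$\alpha>\bar F(Q/h)\,\mathcal L(\zeta(W),W),\qquad\mathcal L(\zeta,W)=\langle e^{-\zeta(1/s-1/h)}\rangle,$$
where $\zeta(W)=-Q\bar F'(Q/h)/\bar F(Q/h)$. The function $-x\bar F'(x)/\bar F(x)=\sqrt x\,\phi(\sqrt x)/\{2\Phi(-\sqrt x)\}$ is increasing. Hence $\zeta(W)$ is nondecreasing.

The function $\mathcal L(\cdot,W)$ is strictly convex and tends to infinity. Let $\zeta_0(W)$ be its minimizer on $[0,\infty)$. By the likelihood ratio order, $\partial_\zeta\log\mathcal L$ increases with $W$. So $\zeta_0(W)$ is nonincreasing.

It follows that the compact intervals with endpoints $\zeta(W)$ and $\zeta_0(W)$ intersect pairwise. They therefore have a common point $\zeta^*\ge0$. By convexity, $\mathcal L(\zeta(W),W)\ge\mathcal L(\zeta^*,W)$ for every $W$. Hence
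$$E\bar F(Q(W)/h)<\alpha\Psi(\zeta^*),\qquad\Psi(\zeta)=E\{1/\mathcal L(\zeta,W)\}.$$
Since $\Psi(0)=1$, it suffices to prove that $\Psi$ is nonincreasing.

*Step 2: integration by parts.* Put
$$M_k=\int_0^\infty T(s)^ke^{-\zeta/T(s)}p_s(W)\,ds,$$
let $m_k$ be its value at $\zeta=0$, and write $T_h=T(h)$. Then $\Psi(\zeta)=e^{-\zeta/T_h}E(m_2/M_2)$. We have
$$\partial_\zeta M_2=-M_1,\qquad\partial_W(p_h/M_1)=(T_h-M_2/M_1)\,p_h/M_1.$$
With $G=m_2M_1^2/M_2^2$, these identities give, for $\zeta>0$,
$$T_he^{\zeta/T_h}\Psi'(\zeta)=\int G\,\partial_W(p_h/M_1)\,dW=-\int(p_h/M_1)\,\partial_WG\,dW.$$

To justify these steps, note that the tilt $e^{-\zeta/T}$ is increasing in $T$. Together with Jensen's inequality, this gives
$$M_1/M_2\le m_1/m_2,\qquad m_2/M_2\le\exp(\zeta m_1/m_2).\tag{B.4}$$
The ratio $m_1/m_2=\langle1/T\rangle$ decreases in $W$. In case (b) it is bounded. In case (a) it equals $(\langle s\rangle-W)/2$ and is $O(1+|W|)$. These bounds permit differentiation under the expectation. They also show that the boundary term $p_hG/M_1$ vanishes at both ends, where case (b) uses $n\ge3$.

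*Step 3: $G$ is nondecreasing.* Let $E_1$ and $\mathrm{Var}_1$ refer to the law of $s$ with density $Te^{-\zeta/T}p_s(W)/M_1$. Then
$$\partial_W\log G=\partial_W\log m_2-2(M_1/M_2)\mathrm{Var}_1T.$$

In case (a), $\partial_W\log m_2=2m_1/m_2$. Integration by parts in $s$ gives
$$1=\mathrm{Var}_1s+\mathrm{Cov}_1(s,-1/s-\zeta/s^2)\ge\mathrm{Var}_1T.$$

In case (b), $W\partial_Wp_s=-\partial_s\{(1+s)p_s\}$. Hence $\partial_W\log m_2=(2/W)(m_1/m_2-1)$. Under $E_1$, the variable $u=1-T$ has density proportional to $u^{n/2-2}(1-u)\exp\{-Wu-\zeta/(1-u)\}$ on $(0,1)$. Integration by parts against $u(u-E_1u)$ gives
$$E_1u=W\,\mathrm{Var}_1u+\mathrm{Cov}_1\Big(u,\frac u{1-u}+\frac{\zeta u}{(1-u)^2}\Big)\ge W\,\mathrm{Var}_1T.$$
Since $E_1u=1-M_2/M_1$, we get $(M_1/M_2)\mathrm{Var}_1T\le(M_1/M_2-1)/W$.

In both cases (B.4) now gives $\partial_WG\ge0$. Hence $\Psi'\le0$. ∎
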